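# On the number of invariancy intervals in parametric semidefinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Goldfarb and Scheinberg showed that, when the objective of a strictly feasible semidefinite program varies linearly with a parameter, each optimal partition persists on a single point or on an open interval. We count these intervals. Suppose that there are $m$ independent constraints on a space of symmetric matrices, possibly block diagonal, of dimension $t$, with $1\le m\le t-2$. We prove that the largest possible number of intervals lies between $\binom tm^{c}$ and $\binom tm$, where $c>0$ is an absolute constant. The largest number of transition points has the same order, up to a constant factor in the exponent. For one block of order $n$ and $m\le n(n+1)/4$, the worst case is thus $(n^2/m)^{\Theta(m)}$. The data are real numbers of unrestricted size.

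*Keywords:* Parametric semidefinite programming; Optimal partition; Invariancy interval; Transition point

## 1. Introduction

In this paper we ask how many ranges the sensitivity analysis of a parametric semidefinite programming (SDP) problem can produce. We answer this question, up to a constant factor in the exponent, in terms of the matrix sizes and the number of constraints.

The optimal partition approach to parametric linear programming [1] was carried over to SDP by Goldfarb and Scheinberg [11], and to general cones by Yıldırım [22]. By [11, Lemma 4.1], the parameter values that share an optimal partition form a point or an open interval, now called an invariancy interval. Mohammad-Nezhad and Terlaky [15] introduced transition points, where the ranks of the optimal solutions change. Hauenstein, Mohammad-Nezhad, Tang and Terlaky [13] proved that there are finitely many of them. The local behavior of the solutions is classified in [5].

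For linear programming the count is well understood. With $t$ variables and $m$ equations there are at most $\binom tm$ invariancy intervals. Murty [17] and Goldfarb [10] gave exponential examples, and Amenta and Ziegler [3] found the order of growth in fixed dimension. For SDP, the closest results are upper bounds on numbers of vertices. Fawzi and Safey El Din [9] bound the vertices of a convex body with a semidefinite lift of order $n$ by $2^{n^2}$, and note that the algebraic degrees of [18] refine this bound. Bhardwaj [6] gives bounds for polytopes that depend on rank. The published lower bounds known to us come from linear programs, and so cannot exceed $2^n$.

We show that, for strictly feasible problems with $m$ independent constraints on a matrix space of dimension $t$, where $1\le m\le t-2$, the largest number of invariancy intervals is
$$\binom tm^{\Theta(1)} .$$
The constants do not depend on $m$ or on the block structure. In this sense one matrix variable of order $n$ is as complicated as $n(n+1)/2$ nonnegative scalar variables. For example, with $m=\lfloor n^\alpha\rfloor$ constraints and fixed $0<\alpha<2$, the worst case is $n^{\Theta(m)}$.

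The upper bounds use known tools. We apply the bihomogeneous Bézout theorem to the central path, as was done for linear programming in [8], and we count linear factors as in [9] and [6, Lemma 3.1]. Our main contribution is the lower bound. It rests on a linear matrix inequality (LMI) of order $O(q^3k)$, in only $O(k^2)$ variables, whose optimal solutions approximately iterate a polynomial of degree $q$ for $k^2$ steps.

Section 2 contains the definitions and the main theorem, and Section 3 proves the upper bounds. In Section 4 we construct the inequality just described. Section 5 derives the lower bounds from it, and Section 6 mentions what remains open.

## 2. Optimal partition

Let $\mathbb S$ be the space of real symmetric block diagonal matrices with blocks of orders $n_1,n_2,\dots$. Put
$$n=\sum_i n_i,\qquad t=\dim\mathbb S=\sum_i\frac{n_i(n_i+1)}2 .$$
A single block is the setting of [11], and blocks of order one give linear programming. For $A_i,C,\overline C\in\mathbb S$ and $b\in\mathbb R^m$, consider
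$$(\mathrm P_\gamma)\qquad \min\{(C+\gamma\overline C)\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\in\mathbb S,\ X\succeq0\},$$
$$(\mathrm D_\gamma)\qquad \max\Big\{b^{\mathrm T}y:\ Z=C+\gamma\overline C-\sum_{i=1}^m y_iA_i\succeq0\Big\}.$$

**Assumption 2.1.** The $A_i$ are linearly independent, $(\mathrm P_\gamma)$ is strictly feasible, and the open interval $\Gamma$ of all $\gamma$ for which $(\mathrm D_\gamma)$ is strictly feasible is nonempty.

For $\gamma\in\Gamma$ both problems attain a common value $\phi(\gamma)$, and $\phi$ is concave. Let $\mathcal R_{\mathrm P}(\gamma)$ and $\mathcal R_{\mathrm D}(\gamma)$ be the largest ranges of an optimal $X$ and of an optimal $Z$. Together with the orthogonal complement of their sum, they form the optimal partition $\pi(\gamma)$.

Allowing $X$ to be a full symmetric matrix changes neither $\phi$ nor $\pi$. Indeed, the block diagonal part of an optimal $X$ is optimal, and its range contains that of $X$. Results stated for a single block therefore apply here.

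**Definition 2.2.** An *invariancy interval* is a set $\{\gamma\in\Gamma:\pi(\gamma)=\pi(\bar\gamma)\}$ with more than one point. A *transition point* is a point of $\Gamma$ at which $(\dim\mathcal R_{\mathrm P},\dim\mathcal R_{\mathrm D})$ is not locally constant.

An invariancy interval is an open interval by [11, Lemma 4.1]. The next lemma collects facts from [11,13,15] in the form that we need.

**Lemma 2.3.** *The invariancy intervals are the maximal open subintervals of $\Gamma$ on which $\phi$ is affine. Their endpoints in $\Gamma$ are transition points.*

**Proof.** If $\pi$ is constant on an open interval $J$, then by complementarity one $X$ is optimal throughout $J$. Hence $\phi$ is affine there.

Conversely, let $\phi$ be affine on $J$. If $X$ is optimal at a point of $J$, then $(C+\gamma\overline C)\bullet X-\phi(\gamma)$ is affine and nonnegative on $J$ and has a zero. It therefore vanishes on $J$, so $\mathcal R_{\mathrm P}$ is constant. Given distinct $\gamma,\gamma'\in J$, choose $\gamma''\in J$ with $\gamma$ strictly between $\gamma'$ and $\gamma''$. A convex combination of dual optimal solutions at $\gamma'$ and $\gamma''$ is optimal at $\gamma$. Thus $\mathcal R_{\mathrm D}(\gamma')\subseteq\mathcal R_{\mathrm D}(\gamma)$, and equality follows by symmetry.

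Now let $\gamma'\in\Gamma$ be an endpoint of an invariancy interval containing $\gamma$. The same arguments give $\mathcal R_{\mathrm P}(\gamma')\supseteq\mathcal R_{\mathrm P}(\gamma)$ and $\mathcal R_{\mathrm D}(\gamma')\subseteq\mathcal R_{\mathrm D}(\gamma)$. One inclusion is strict, since $\pi(\gamma')\ne\pi(\gamma)$. □

**Example 1.** Minimize $\sum_{j=1}^{n}(j^2-2\gamma j)x_j$ over the unit simplex. Then $m=1$ and $\phi(\gamma)=\min_j(j^2-2\gamma j)$, so there are $n$ invariancy intervals. For $n\ge3$, the same function results from minimizing $\xi_2-2\gamma\xi_1$ over the polygon with vertices $(j,j^2)$, $1\le j\le n$. Written in its $n$ slack variables, this problem has $m=n-2$.

Let $N_{\rm inv}(\mathbb S,m)$ and $N_{\rm tr}(\mathbb S,m)$ be the largest numbers of invariancy intervals and of transition points over all real data satisfying Assumption 2.1.

**Theorem 2.4.** *There is an absolute constant $c>0$ such that, for every block structure and every $m$ with $1\le m\le t-2$,*
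$$\binom tm^{c}\le N_{\rm inv}(\mathbb S,m)\le\binom tm,\qquad\quad \binom tm^{c}-1\le N_{\rm tr}(\mathbb S,m)\le n\binom{t+1}{m+1}.$$

The last bound is at most $\binom tm^3$. Our proof gives $c=10^{-7}$, which we have not tried to optimize.

## 3. Upper bounds

We use two published results.

* *Central path* [12; 14, Chapter 3]. For $\gamma\in\Gamma$ and $\mu>0$ there is a unique feasible $(X,y,Z)$ with $X,Z\succ0$ and $XZ=\mu I$. As $\mu\to0$ with $\gamma$ fixed, it converges to an optimal solution with ranges $\mathcal R_{\mathrm P}(\gamma)$ and $\mathcal R_{\mathrm D}(\gamma)$.
* *Bihomogeneous Bézout theorem* [16]. Consider $r+s$ polynomial equations on $\mathbb C^r\times\mathbb C^s$, of degrees at most $d_i$ and $e_i$ in the two groups of variables. The number of isolated solutions is at most the coefficient of $\alpha^r\beta^s$ in $\prod_i(d_i\alpha+e_i\beta)$.

Parametrize the solutions of the primal equations affinely as $X(u)$, $u\in\mathbb R^{t-m}$. The central points satisfy the $t$ equations
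$$X(u)Z(y,\gamma)+Z(y,\gamma)X(u)=2\mu I. \tag{1}$$
Each equation has degree at most one in $u$ and at most one in $(y,\gamma)$. The following fact is standard (see [2]).

**Lemma 3.1.** *At a central point the Jacobian of (1) with respect to $(u,y)$ is nonsingular. The central point is an analytic function of $(\gamma,\mu)\in\Gamma\times(0,\infty)$.*

**Proof.** In a common eigenbasis of $X$ and $Z$, with eigenvalues $x_i,z_i>0$, a null vector of the Jacobian satisfies
$$(z_i+z_j)\Delta X_{ij}+(x_i+x_j)\Delta Z_{ij}=0 .$$
Since also $\Delta X\bullet\Delta Z=0$, we get $\Delta X=\Delta Z=0$, and hence $\Delta u=0$ and $\Delta y=0$.

For $X\succ0$, the only solution of $XZ+ZX=2\mu I$ is $Z=\mu X^{-1}$. So the local solutions given by the implicit function theorem are central points. □

**Lemma 3.2.** *There are at most $\binom tm$ invariancy intervals.*

**Proof.** Let $\mathcal V\subset\mathbb C^{t+2}$ be the Zariski closure of the set of central points $(u,y,\gamma,\mu)$. This set is the graph of an analytic map on a connected open set, so $\mathcal V$ is irreducible. By Lemma 3.1, $\mathcal V$ has dimension two and its projection to $(\gamma,\mu)$ is dominant.

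The Jacobian is singular only on a subset of $\mathcal V$ of dimension at most one. A generic fiber of the projection therefore consists of isolated solutions of (1), and by the Bézout theorem it has at most $\binom tm$ points. Thus the function field of $\mathcal V$ has degree at most $\binom tm$ over $\mathbb C(\gamma,\mu)$.

It follows that some nonzero polynomial $Q(\gamma,\mu,v)$, of degree at most $\binom tm$ in $v$, satisfies $Q(\gamma,\mu,b^{\mathrm T}y)=0$ at all central points. After dividing by a power of $\mu$, we may assume $Q(\gamma,0,v)\not\equiv0$. Letting $\mu\to0$ gives $Q(\gamma,0,\phi(\gamma))=0$ on $\Gamma$.

Each affine piece of $\phi$ is then a root of $Q(\gamma,0,\cdot)$ in the field $\mathbb C(\gamma)$. By Lemma 2.3 and concavity, different invariancy intervals give different roots. □

**Lemma 3.3.** *There are at most $n\binom{t+1}{m+1}$ transition points.*

**Proof.** Given $N$ transition points, choose $N$ disjoint closed intervals in $\Gamma$ such that $(\dim\mathcal R_{\mathrm P},\dim\mathcal R_{\mathrm D})$ differs at the two ends of each. Let $\theta>0$ be smaller than every positive eigenvalue of the limits of the central paths at these $2N$ ends.

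Fix $\mu$ so small that, at each end, the central $X$ and $Z$ have exactly $\dim\mathcal R_{\mathrm P}$ and $\dim\mathcal R_{\mathrm D}$ eigenvalues above $\theta$, and none equal to $\theta$. By continuity, each interval contains a zero of one of the functions
$$\gamma\mapsto\det(X-\theta I),\qquad \gamma\mapsto\det(Z-\theta I).$$
Both are analytic on $\Gamma$, and neither vanishes identically.

Near a central point, the complex solutions of (1) with $\mu$ fixed form a holomorphic curve parametrized by $\gamma$. Each of the above zeros thus gives an isolated solution, in $\mathbb C^{t-m}\times\mathbb C^{m+1}$, of (1) together with one equation of bidegree at most $(n,0)$ or $(0,n)$. Hence
$$N\le n\binom t{m+1}+n\binom tm=n\binom{t+1}{m+1}.\qquad\square$$

## 4. Crossing systems

Our examples come from pairs of convex functions whose graphs cross many times.

**Definition 4.1.** A *crossing system with $N$ crossings* consists of a real LMI $L(x,W)\succeq0$ in a scalar $x$ and a vector $W$, linear functionals $f_0,f_1$ of $W$, and a continuous curve $W(x)$, $-1\le x\le1$, with the following properties.

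1. The LMI is strictly feasible, its solution set is compact, and $1-x$ and $1+x$ are diagonal entries of $L$.
2. For each $x\in[-1,1]$, the point $W(x)$ minimizes both $f_0$ and $f_1$ subject to $L(x,W)\succeq0$.
3. With $F_i(x)=f_i(W(x))$, the difference $F_1-F_0$ has exactly $N$ zeros. They lie in $(-1,1)$, and at each of them $F_0$ and $F_1$ are differentiable with different derivatives.

The functions $F_i$ are convex by property 2. We begin with linear inequalities. The next lemma is a version of the known constructions [3,10,17], written with iterated zigzag functions as in [21].

**Lemma 4.2.** *For all integers $q\ge2$ and $\nu\ge1$ there is a crossing system with $q^\nu$ crossings that consists of at most $4q\nu$ linear inequalities in $2\nu+1$ variables.*

**Proof.** Let $\Lambda$ be the piecewise linear function on $[-1,1]$ with value $(-1)^l$ at the node $\xi_l=-1+2l/q$, $0\le l\le q$. It is a linear combination of the functions $|\xi-\xi_l|$. Separating the coefficients by sign gives $\Lambda=\Lambda_+-\Lambda_-$ on $[-1,1]$. Here $\Lambda_\pm$ are nonnegative, convex and Lipschitz on $\mathbb R$, and together they have at most $q+3$ affine pieces.

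Take $W=(u_j^+,u_j^-)_{j=1}^\nu$, write $\zeta_1=x$ and $\zeta_{j+1}=u_j^+-u_j^-$, and impose
$$u_j^\pm\ge\Lambda_\pm(\zeta_j),\qquad j=1,\dots,\nu .$$
Define $W(x)$ by equality in these constraints. Add $1\pm x\ge0$ and an upper bound on $\sum_j(u_j^++u_j^-)$ that is strict along the curve. Property 1 holds, and there are at most $(q+3)\nu+3\le4q\nu$ inequalities. Put
$$f_0=\sum_{j=1}^\nu\varepsilon^j(u_j^++u_j^-),\qquad f_1=f_0+\varepsilon^{\nu+1}\zeta_{\nu+1}.$$

For a feasible $(x,W)$, let $\delta_j\ge0$ be the sum of the two slacks $u_j^\pm-\Lambda_\pm(\zeta_j)$, and let $\Delta$ denote the change from $W(x)$ to $W$. By induction, for a constant $\kappa$ depending only on $q$ and $\nu$,
$$|\Delta\zeta_{j+1}|\le\kappa\sum_{l\le j}\delta_l,\qquad \Delta(u_j^++u_j^-)\ge\delta_j-\kappa\sum_{l<j}\delta_l .$$
Hence $\Delta f_i\ge\sum_j\delta_j(\varepsilon^j-\kappa\sum_{l>j}\varepsilon^l)\ge0$ for small $\varepsilon>0$. This is property 2.

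Finally, $F_1-F_0$ is a positive multiple of the $\nu$th iterate of $\Lambda$, which has $q^\nu$ zeros. At a zero none of $\zeta_1,\dots,\zeta_\nu$ is a node, because $\Lambda$ maps all nodes to the nodes $\pm1$. Property 3 follows. □

This construction needs about $q$ diagonal entries for each step. To exploit large blocks, we must fit $k^2$ steps into matrices whose order is linear in $k$.

We shall read the steps from a product of $q$ matrices. An LMI can produce such a product if the Gram matrices of the factors are available, but storing them entry by entry would take too many variables. The next lemma supplies factors whose Gram matrices all lie in one space of dimension $O(k^2)$, independently of $q$.

Two earlier ideas lie behind the lemma. One is Strassen's extraction of $\Omega(k^2)$ scalar products from one matrix product [20]. The other is the multiplication of operators of bidegree $(k,k)$ by means of matrices of order $O(k)$, due to van der Hoeven (see [7]).

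**Lemma 4.3.** *Let $q\ge2$, $k\ge1$ and $p=q^2k$. There are a linear map $U:\mathbb R^{k^2}\to\mathbb C^{p\times p}$, a real space $\mathcal G$ of Hermitian matrices, a $p\times k$ matrix $B$, and real linear functionals $h_1,\dots,h_{k^2}$ on $\mathbb C^{k\times k}$ such that:*

(i) *$\dim\mathcal G\le(2k-1)^2$, and $\mathcal G$ contains $I$ and every $U(z)^*U(z)$;*

(ii) *as a polynomial in $w^1,\dots,w^q\in\mathbb R^{k^2}$,*
$$h_j\big(B^*U(w^q)\cdots U(w^1)B\big)-w_j^1\cdots w_j^q$$
*is a linear combination of monomials $w^1_{j_1}\cdots w^q_{j_q}$ with $\max_l j_l>j$.*

**Proof.** Index the standard basis $e_s$ of $\mathbb C^p$ modulo $p$, and let $\omega=\exp(2\pi\mathrm i/p)$. For $\sigma=(\alpha,\beta)\in\mathbb Z^2$, define the clock-and-shift matrix $E_\sigma$ by
$$E_\sigma e_s=\omega^{\alpha s}e_{s+\beta}.$$
Up to scalar factors of modulus one, $E_\sigma E_{\sigma'}$ equals $E_{\sigma+\sigma'}$ and $E_\sigma^*$ equals $E_{-\sigma}$.

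List $\{0,\dots,k-1\}^2$ in increasing lexicographic order as $\sigma_1,\dots,\sigma_{k^2}$, and set $U(z)=\sum_jz_jE_{\sigma_j}$. Let $\mathcal G$ consist of the Hermitian matrices in the complex span of the $E_{(\alpha,\beta)}$ with $|\alpha|,|\beta|<k$. Then (i) holds.

Let $B$ have the columns $B_s=\sum_{l=0}^{q-1}e_{qs+qkl}$, $0\le s<k$. Direct calculation gives
$$B_r^*E_{(\alpha,\beta)}B_s=\begin{cases}\omega^{\alpha qs}\sum_{l=0}^{q-1}\exp(2\pi\mathrm i\alpha l/q),&\beta\equiv q(r-s)\pmod{qk},\\[2pt] 0,&\text{otherwise.}\end{cases}$$
So $B^*E_\sigma B=0$ unless $q$ divides both coordinates of $\sigma$. Moreover, $B^*E_{q\sigma}B=qE'_\sigma$, where $E'_\sigma$ is the clock-and-shift matrix of order $k$. The matrices $E'_{\sigma_j}$ are orthogonal in the trace inner product, so they form a basis of $\mathbb C^{k\times k}$.

Expand $B^*U(w^q)\cdots U(w^1)B$ in this basis. The coefficient of $E'_{\sigma_j}$ contains exactly the monomials with
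$$\sigma_{j_1}+\dots+\sigma_{j_q}=q\sigma_j,$$
each with a factor of modulus $q$. The lexicographic order respects addition. Hence either all $j_l$ equal $j$, or some $j_l$ exceeds $j$. Define $h_j$ by taking the coefficient of $E'_{\sigma_j}$, dividing by the factor of $w_j^1\cdots w_j^q$, and taking the real part. □

We now feed the output of each step into the next one. The scales decrease doubly exponentially, much as they increase in Khachiyan's repeated squaring example (see [19]).

**Lemma 4.4.** *Let $q\ge2$, let $k_1,k_2,\dots$ be finitely many positive integers, and put $\nu=\sum_ik_i^2$. There is a crossing system with $q^\nu$ crossings and at most $8\nu$ variables whose LMI has one block of order at most $6q^3k_i$ for each $i$.*

**Proof.** Let $T_q(\xi)=2^{q-1}\prod_{l=1}^q(\xi-\rho_l)$ be the Chebyshev polynomial. For a parameter $\varepsilon\ge0$, put
$$a_1=\varepsilon,\qquad a_{j+1}=a_j^{\,q+1}.$$

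*Step 1: the inequality.* Split $1,\dots,\nu$ into consecutive groups of sizes $k_i^2$, and apply Lemma 4.3 to each group. We suppress the group index and number the functionals $h_1,\dots,h_\nu$ consecutively. The map $U$ of a group acts on the coordinates in that group.

Each group has two variables: a matrix $G\in\mathcal G$, and a Hermitian matrix $Y$ of order $2k$ with lower left $k\times k$ block $Y_{21}$. Let $W$ be the block diagonal matrix formed by all the $G$ and $Y$. It ranges over a real space $\mathcal W$ that contains $I$. Define $z\in\mathbb R^\nu$ as a linear function of $(x,W)$ by
$$z_1=a_1x,\qquad z_{j+1}=2^{q-1}a_j\,h_j(Y_{21})\quad(1\le j<\nu), \tag{2}$$
where $Y$ belongs to the group containing $j$.

In each group write $U=U(z)$ and $H=U(a)$. For $l=1,\dots,q$ put
$$U_l=U-\rho_lH,\qquad G_l=G-\rho_l(H^*U+U^*H)+\rho_l^2H^*H .$$
Let $M$ be the Hermitian block tridiagonal matrix, with block indices $0,\dots,q$, given by
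$$M_{l-1,l-1}=I+G_l,\qquad M_{l,l-1}=-U_l\quad(1\le l\le q),\qquad M_{qq}=I .$$
Let $R$ have two block columns. The first contains $B$ in block row $0$, the second contains $B$ in block row $q$, and all other blocks are zero. For every group we impose
$$\begin{bmatrix}I&U\\U^*&G\end{bmatrix}\succeq0,\qquad \begin{bmatrix}M&R\\R^*&Y\end{bmatrix}\succeq0. \tag{3}$$
These matrices are affine in $(x,W)$, with coefficients polynomial in $\varepsilon$. Denote their direct sum by $\widehat L(x,W)$.

*Step 2: the curve.* We look for points at which all Schur complements in (3) vanish:
$$G=U^*U,\qquad Y=R^*M^{-1}R. \tag{4}$$
Lemma 4.3(i) permits this choice of $G$, and it gives $G_l=U_l^*U_l$. Therefore
$$M=(I-V)^*(I-V)\succ0,$$
where the only nonzero blocks of $V$ are $V_{l,l-1}=U_l$. Block row $0$ of $(I-V)^{-1}$ is $(I,0,\dots,0)$. So the $(q,0)$ block of $M^{-1}$ equals that of $(I-V)^{-1}$, and
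$$Y_{21}=B^*U_q\cdots U_1B .$$

Write $z_j=a_j\zeta_j$, so that $U_l=U(w^l)$ with $w_j^l=a_j(\zeta_j-\rho_l)$. As a polynomial in $\varepsilon$, every $a_{j'}$ with $j'>j$ is divisible by $a_{j+1}$. Lemma 4.3(ii) thus yields
$$2^{q-1}h_j(Y_{21})=a_j^{\,q}\,T_q(\zeta_j)+a_{j+1}\,g_j(\zeta,\varepsilon), \tag{5}$$
where the $g_j$ are polynomials and $g_\nu=0$. Consequently, the matrices defined from $z_j=a_j\zeta_j$ by (4) satisfy (2) whenever
$$\zeta_1=x,\qquad \zeta_{j+1}=T_q(\zeta_j)+a_j\,g_j(\zeta,\varepsilon)\quad(1\le j<\nu). \tag{6}$$

At $\varepsilon=0$, system (6) has the solution $\zeta_j=T_{q^{j-1}}(x)$, and its Jacobian in $\zeta$ is triangular with unit diagonal. By the implicit function theorem and compactness, this solution extends to an analytic solution $\zeta(x,\varepsilon)$ near $[-1,1]\times\{0\}$. Let $W(x)$ be the curve that it defines through (4).

*Step 3: optimality.* Fix $x\in[-1,1]$. Let $K$ be the direct sum, over all groups, of the matrices
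$$\begin{bmatrix}-U\\I\end{bmatrix},\qquad\begin{bmatrix}-M^{-1}R\\I\end{bmatrix}$$
evaluated at $(x,W(x))$. Then $\widehat L(x,W(x))K=0$, so
$$\Phi(\Delta)=K^*\,\widehat L(x,W(x)+\Delta)\,K$$
is linear in $\Delta\in\mathcal W$. The map $\Phi$ depends continuously on $(x,\varepsilon)$.

At $\varepsilon=0$ we have $U=H=0$ for all values of the variables, and $M=I$ on the curve. There $\Phi$ equals the map $\Phi_0$ that acts on each group by
$$(\Delta G,\Delta Y)\mapsto\big(\Delta G,\ \Delta Y+\operatorname{diag}(B^*\Delta G\,B,\,0)\big).$$
This is a bijection of $\mathcal W$, it does not depend on $x$, and $\Phi_0(I)\succ0$. Define
$$f_0(W)=\operatorname{tr}\Phi_0(W),\qquad f_1(W)=f_0(W)+\varepsilon\,h_\nu(Y_{21}).$$

For $i=0,1$, consider the following square linear system for $\Xi_i\in\mathcal W$:
$$\operatorname{tr}\big(\Xi_i\Phi(\Delta)\big)=f_i(\Delta)\quad\text{for all }\Delta\in\mathcal W .$$
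At $\varepsilon=0$ it is nonsingular and has the solution $I$. For small $\varepsilon$ it therefore has a solution $\Xi_i\succ0$ for all $x\in[-1,1]$. If $\widehat L(x,W)\succeq0$, then
$$f_i(W)-f_i(W(x))=\operatorname{tr}\big(\Xi_iK^*\widehat L(x,W)K\big)\ge0 .$$
This proves property 2.

*Step 4: the remaining properties.* For small $\varepsilon$ we still have $\Phi(I)\succ0$. The columns of $K$ span the kernel of $\widehat L(x,W(x))$, so $\widehat L(x,W(x)+\delta I)\succ0$ for small $\delta>0$. Also, (3) implies $W\succeq0$. Adding $1\pm x\ge0$ and a bound on $\operatorname{tr}W$ that is strict along the curve gives property 1.

By (5),
$$F_1(x)-F_0(x)=2^{1-q}\,\varepsilon\,a_\nu^{\,q}\;T_q(\zeta_\nu(x,\varepsilon)).$$
As $\varepsilon\to0$, the last factor converges in $C^1[-1,1]$ to $T_{q^\nu}$. This polynomial has $q^\nu$ zeros, all simple and in $(-1,1)$. So property 3 holds for small $\varepsilon>0$, and we fix such an $\varepsilon$.

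Finally, replace each Hermitian block $A'+\mathrm iA''$ by the real block $\begin{bmatrix}A'&-A''\\A''&A'\end{bmatrix}$. This doubles its order and preserves feasibility and strict feasibility. The blocks of one group, even together with the three scalar inequalities, have total order
$$2(q+3)q^2k+4k+3\le6q^3k .$$
The number of variables is at most $1+\sum_i\big((2k_i-1)^2+4k_i^2\big)\le8\nu$. □

## 5. Lower bounds

We turn crossings into invariancy intervals in two ways. The maximum of $F_0$ and $F_1$ gives a problem with few degrees of freedom. The convex envelope of their minimum, represented as in disjunctive programming [4], gives a problem with few constraints.

**Lemma 5.1.** *A crossing system with $N$ crossings and $v$ variables yields two problems that satisfy Assumption 2.1 and have at least $N$ invariancy intervals:*

(a) *one with $t-m=v+1$, on the blocks of $L$ and three blocks of order one;*

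(b) *one with $m=2v$, on two copies of the blocks of $L$.*

**Proof.** Write $w=(x,W)$, and let $\mathcal K$ be the solution set of $L(w)\succeq0$.

(a) Choose $\bar\tau$ larger than $f_0$ and $f_1$ on $\mathcal K$, and consider
$$\min\{\tau+\gamma x:\ L(w)\succeq0,\ \tau\ge f_0(W),\ \tau\ge f_1(W),\ \tau\le\bar\tau\}.$$
This problem is strictly feasible and its feasible set is compact. In particular, its slack matrix $X$ is an injective affine function of $(w,\tau)$. In terms of $X$ it has the form $(\mathrm P_\gamma)$ with $t-m=v+1$, up to an affine function of $\gamma$ in the objective. By compactness some combination of the $A_i$ is positive definite, so $\Gamma=\mathbb R$.

By property 2, the optimal value is $\min_x\big(\max\{F_0(x),F_1(x)\}+\gamma x\big)$. At each crossing the convex function $\max\{F_0,F_1\}$ has different one-sided derivatives. That crossing is therefore optimal on an open interval of $\gamma$. We obtain $N$ affine pieces with different slopes, and Lemma 2.3 applies.

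(b) Put $L^{\rm h}(\lambda,w)=L(w)+(\lambda-1)L(0)$. By property 1, $L^{\rm h}(\lambda,w)\succeq0$ holds exactly when $\lambda\ge0$ and $w\in\lambda\mathcal K$. Consider
$$\max\{-f_0(W_0)-f_1(W_1):\ L^{\rm h}(\lambda,w_0)\succeq0,\ L^{\rm h}(1-\lambda,w_1)\succeq0,\ x_0+x_1=\gamma\}.$$
Eliminating $x_1$ gives a problem $(\mathrm D_\gamma)$ with $m=2v$ and $\Gamma=(-1,1)$. Its feasible sets are bounded. Hence the $A_i$ are independent, and some positive definite matrix is orthogonal to all of them. It follows that $(\mathrm P_\gamma)$ is strictly feasible. The function $-\phi$ is the convex envelope of $\min\{F_0,F_1\}$.

Choose $\xi_0<\dots<\xi_N$ in $(-1,1)$ at which $F_1-F_0$ alternates in sign. Let $\eta_j$ be a subgradient at $\xi_j$ of whichever $F_i$ is larger there. These are subgradients of $\max\{F_0,F_1\}$, so $\eta_0\le\dots\le\eta_N$. Define the continuous functions
$$\psi_i(\eta)=\min_{-1\le x\le1}\big(F_i(x)-\eta x\big).$$
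If $F_i$ is the larger function at $\xi_j$, then
$$\psi_i(\eta_j)=F_i(\xi_j)-\eta_j\xi_j>\psi_{1-i}(\eta_j).$$
Thus $\psi_1-\psi_0$ alternates in sign at the $\eta_j$, and it has at least $N$ distinct zeros $\eta$.

For each such zero, a line of slope $\eta$ lies below both graphs and touches them at points $x'$ and $x''$. If $x'=x''$, this point would be a crossing with equal derivatives, contrary to property 3. So $-\phi$ agrees with the line on the nondegenerate segment between $x'$ and $x''$. Lemma 2.3 completes the proof. □

**Lemma 5.2.** *Suppose that the blocks of $\mathbb S'$ can be placed as disjoint principal submatrices of the blocks of $\mathbb S$, and let $t'=\dim\mathbb S'$. Then*
$$N_{\rm inv}(\mathbb S,m)\ge N_{\rm inv}(\mathbb S',m')\qquad\text{whenever }\ m'\le m\le m'+t-t' .$$

**Proof.** Impose the smaller problem on these submatrices, and add all remaining diagonal entries to the objective. There are $t-t'$ remaining entries on or above the diagonal. Fix $m-m'$ of them at their values in the identity matrix.

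The constraints are independent, and strictly feasible primal and dual matrices extend by the entries of the identity. A feasible matrix of the new problem restricts to a feasible matrix of the old one. Conversely, an old feasible matrix extends by ones in the fixed diagonal positions and zeros elsewhere. So $\phi$ changes only by a constant, and Lemma 2.3 applies. □

**Theorem 5.3.** *Let $d=\min\{m,t-m\}$, and let $q\ge2$ and $\nu\ge1$ be integers with $16\nu\le d$. Then $N_{\rm inv}(\mathbb S,m)\ge q^\nu$ in each of the following cases:*

(i) *$16q\nu\le n$;*

(ii) *$\nu=\sum_ik_i^2$ for some integers $k_i$ with $0\le k_i\le n_i/(24q^3)$.*

**Proof.** Use Lemma 4.2 in case (i), and Lemma 4.4 with the nonzero $k_i$ in case (ii). Then apply Lemma 5.1, with $v\le8\nu$.

In case (i) the resulting problems occupy at most $n/2$ diagonal entries. In case (ii) they fit into principal submatrices of orders $12q^3k_i\le n_i/2$. Their matrix spaces therefore have dimension $t'\le t/2$, so $t-t'\ge d$.

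If $d=m$, take problem (b), for which $0\le m-m'\le d$. If $d=t-m$, take problem (a), for which $0\le(t-m)-(t'-m')\le d$. In both cases Lemma 5.2 applies. □

**Proof of Theorem 2.4.** The upper bounds are Lemmas 3.2 and 3.3. By Lemma 2.3, $N_{\rm tr}\ge N_{\rm inv}-1$. It remains to bound $N_{\rm inv}$ from below. Put $d=\min\{m,t-m\}$.

Suppose first that $d<3072$. Apply Lemma 5.2 to Example 1 with $n'=\lfloor n/2\rfloor+1$ variables. The simplex covers $1\le m\le t-n'+1$. When $n'\ge3$, the polygon covers $n'-2\le m\le t-2$. Together they cover every admissible $m$, so $N_{\rm inv}\ge n'\ge\sqrt n$. Since $t\le n^2$,
$$\binom tm\le n^{2d}\le N_{\rm inv}^{\,12288}.$$

Now let $d\ge3072$ and $q=\max\{2,\lfloor(t/d)^{1/6}\rfloor\}$. As $t/d\ge2$, we have
$$q^6\le32\,t/d,\qquad \mathrm e\,t/d\le \mathrm e\,(q+1)^6\le q^{14}.$$
Call a block *large* if $n_i\ge24q^3$, and *small* otherwise.

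*Case 1: the small blocks have total dimension at least $t/2$.* A small block has dimension at most $12q^3n_i$, so $n\ge t/(24q^3)$. Hence
$$\frac n{16q}\ge\frac t{96q^6}\ge\frac d{3072}.$$
Theorem 5.3(i) applies with $\nu=\lfloor d/3072\rfloor\ge d/6144$.

*Case 2: the large blocks have total dimension at least $t/2$.* Start with $k_i=\lfloor n_i/(24q^3)\rfloor$. For a large block $k_i\ge n_i/(48q^3)$, so
$$\sum_ik_i^2\ge\frac t{4608\,q^6}\ge\frac d{147456}.$$
While this sum exceeds $d/16$, lower some positive $k_i$ by one. Each such step keeps at least a quarter of the sum. Theorem 5.3(ii) therefore applies with some $\nu\ge d/147456$.

In both cases
$$\binom tm\le\Big(\frac{\mathrm e\,t}d\Big)^d\le q^{14d}\le(q^\nu)^{14\cdot147456}\le N_{\rm inv}^{\,10^7}.\qquad\square$$

**Remark 1.** Suppose that the right-hand side depends on $\gamma$ and the objective is fixed. Written in terms of $Z$, the dual problem has a parametric objective and $t-m$ constraints. Under the corresponding independence and strict feasibility assumptions, the largest number of invariancy intervals therefore again lies between $\binom tm^c$ and $\binom tm$, now for $2\le m\le t-1$.

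**Remark 2.** The restriction $m\le t-2$ in Theorem 2.4 is needed. If $m=t-1$, the primal feasible set is one-dimensional, and there are at most two invariancy intervals.

## 6. Conclusions

We have determined the worst-case number of invariancy intervals and of transition points of strictly feasible parametric SDP problems, up to a constant factor in the exponent. To this accuracy the answer depends only on the dimension of the matrix space and on the number of constraints, and it agrees with the count of bases in linear programming.

The best exponent remains open. In addition, the construction in Lemma 4.4 uses coefficients of doubly exponentially different magnitudes. We have not shown that the lower bound can be attained with data of polynomial encoding length.
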